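# Simple proofs for efficient testing of forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster announces, day after day, probabilities for finitely many types of weather, and a test judges the record after $n$ days. Chang and Lyuu [1] prove two theorems about polynomial-time tests that, for each fixed $n$, accept correct forecasts with high probability. We give short, self-contained proofs of both. The main simplification concerns forecasters who are not told $n$. Our test rejects only if the weather is $1,\dots,1,2$ and the forecasts gave this sequence probability less than $\epsilon$. A telescoping sum shows that every such forecaster, even a randomized and uncomputable one, is accepted on these sequences with probability tending to $0$. The original bound is $1/2+\delta$, for any $\delta>0$, on a set of durations with bounded gaps. The other theorem concerns forecasters who draw one deterministic Turing machine at random and keep it. For it, we retain the original diagonal idea but use a test that only looks for a long run of least likely outcomes.

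## 1 Introduction

Can a record of weather forecasts show that its author knows anything about the weather? Dawid [3] compares announced probabilities with observed frequencies, but Foster and Vohra [5] show that an ignorant forecaster can pass this calibration test by randomizing. Sandroni [10] shows that the problem is general. Suppose the duration is known in advance and a test is likely to accept correct forecasts. Then some randomized forecaster is likely to be accepted whatever the weather.

Computational restrictions change the picture. Fortnow and Vohra [4] construct efficient tests that an ignorant forecaster can pass only by solving hard problems. Hu and Shmaya [6] construct a computable test that no computable strategy can manipulate. In another direction, Olszewski and Sandroni [9] obtain a nonmanipulable test by examining forecasts for histories that did not occur.

Chang and Lyuu [1] prove two theorems about polynomial-time tests that see only the actual record. The first gives one weather sequence on which every random choice of a deterministic Turing-machine forecaster eventually fails. The second shows that Sandroni's conclusion breaks down for all forecasters once the duration is withheld. This paper reproves both in full. Theorem numbers and comparisons refer to the conference version [1]; we have not consulted the journal version [2].

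For the first theorem, the gain is modest. Playing a forecaster's least likely outcome goes back to Oakes [7]. Marking such outcomes, attacking the machines in turn, and passing from single machines to mixtures all come from [1], which builds on [4]. V'yugin [12] also attacks programs over stretches of consecutive periods. Our change is that the test no longer needs to know the order of attack. It just looks for a long run of marks.

For the second theorem, the argument is different and much shorter. The original uses two rejection rules, a case distinction on the forecaster, a logarithmic bound on the number of unconfident forecasts, and an average over a window of durations. We use one rejection rule and the fact that the probabilities of disjoint events sum to at most $1$. The sequences $1,\dots,1,2$ already occur in [1], but there they are judged by the last forecast alone. We judge them by the product of all the forecasts. The closest other idea is in [9, Section 3], which uses the fact that the probability of following a fixed path for $t$ periods and later leaving it tends to $0$.

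Section 2 fixes the model. Sections 3 and 4 prove the two theorems and can be read independently. Section 5 concludes. No proof relies on a cited result.

## 2 Definitions

We use the model of [1]. The outcomes form a set $S=\{1,\dots,K\}$ with $K\ge2$. A *forecast* is a distribution $f$ over $S$, and $f^{[a]}$ is the probability it gives to $a\in S$. We write $1^j$ for a string of $j$ ones.

Before each period, a *forecaster* $F$ announces a forecast. This may depend on the earlier outcomes, on its own earlier forecasts and on random choices. The forecaster is not given the duration $n$. Its first $n$ forecasts therefore involve only the first $n-1$ outcomes, and we denote this sequence of $n$ forecasts by
$$F(s_1,\dots,s_{n-1}).$$
A *deterministic Turing-machine forecaster* is one computed by a deterministic machine that always halts. No time bound is imposed.

Suppose nature draws the outcomes from a distribution $\mathcal P$. The *correct forecast* for period $t$ is the conditional distribution of $s_t$ given $s_1,\dots,s_{t-1}$. It is arbitrary after a history of probability $0$.

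A *test* reads outcomes $(s_1,\dots,s_n)$ and forecasts $(f_1,\dots,f_n)$, and deterministically accepts or rejects. It *passes the truth with probability at least $p$* at duration $n$ if, for every $\mathcal P$, it accepts the first $n$ outcomes and their correct forecasts with probability at least $p$.

Running time is measured in the length of the input, with probabilities written as fractions in binary. The statements about probabilities hold for arbitrary real forecasts as well.

## 3 Turing-machine forecasters without time bounds

We begin with the statement to be proved.

**Theorem 1.** ([1, Theorem 5]) *There are a polynomial-time test $T$ and an infinite sequence $s^*$ over $S$ such that:*

1. *At duration $n$, $T$ passes the truth with probability $1-o(1)$.*
2. *Let $F$ draw one deterministic Turing-machine forecaster from an arbitrary distribution and use it in all periods. Then the probability that $T$ rejects $((s_1^*,\dots,s_n^*),F(s_1^*,\dots,s_{n-1}^*))$ tends to $1$ as $n\to\infty$.*

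The only property of Turing machines that matters is that there are countably many, so we treat an arbitrary list of deterministic forecasters.

**Lemma 2.** *There is a polynomial-time test $T$ such that:*

1. *At each duration $n$, $T$ passes the truth with probability at least $1-nK^{-n^{2/3}}$.*
2. *For every list $F_1,F_2,\dots$ of deterministic forecasters, there is an infinite sequence $s^*$ such that $T$ rejects $((s_1^*,\dots,s_n^*),F_k(s_1^*,\dots,s_{n-1}^*))$ for all $k\ge1$ and $n\ge8^{k+2}$.*

*Proof.* Let $u(f)$ be the least likely outcome under the forecast $f$, with ties going to the smallest outcome. Call period $t$ an *upset* if $s_t=u(f_t)$. The test rejects exactly when some $\ell=\lceil n^{2/3}\rceil$ consecutive periods are all upsets. This can be checked in polynomial time.

For item 1, suppose the forecasts are correct. Given any earlier outcomes, the next period is an upset with probability at most $1/K$. So $\ell$ specified consecutive periods are all upsets with probability at most $K^{-\ell}$. There are at most $n$ places for such a run to start.

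For item 2, let $h(t)$ be the number of leading ones in the binary expansion of $t$. Define $s_t^*$ recursively as $u(f)$, where $f$ is the forecast that $F_{h(t)}$ makes for period $t$ when run on $s_1^*,\dots,s_{t-1}^*$. Thus, on $s^*$, every period with $h(t)=k$ is an upset for $F_k$.

Given $n\ge8^{k+2}$, choose the integer $r\ge0$ with $2^{k+r+1}\le n<2^{k+r+2}$. Consider the integers whose binary expansion is $1^k0$ followed by $r$ arbitrary bits. They are consecutive, are less than $n$, and satisfy $h(t)=k$. Their number is
$$2^r>n/2^{k+2}\ge n^{2/3}.$$
Hence $T$ rejects. $\square$

*Proof of Theorem 1.* Apply Lemma 2 to a list of all deterministic Turing-machine forecasters. Item 1 is immediate. If $F$ draws $F_k$ with probability $q_k$, then its acceptance probability at duration $n$ is at most
$$\sum_{k:\,8^{k+2}>n}q_k.$$
This is a tail of a convergent series, so it tends to $0$. $\square$

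For large $n$, the error bound $nK^{-n^{2/3}}$ is smaller than the bound $(\log n)K^{-\sqrt n}$ in [1]. To keep the error below a prescribed $\epsilon>0$ at every duration, let $T$ accept outright at the finitely many $n$ with $nK^{-n^{2/3}}\ge\epsilon$. Theorem 1 is unaffected.

## 4 Forecasters who are not told the duration

We now drop every computational restriction on the forecaster. The result of Chang and Lyuu, including its strengthened form, is as follows.

**Theorem 3.** ([1, Theorems 6 and 7]) *For $0<\epsilon<1$, there is a polynomial-time test $T$ such that:*

1. *At each duration, $T$ passes the truth with probability greater than $1-\epsilon$.*
2. *For every randomized forecaster $F$ and $\delta>0$, infinitely many $n$ admit a sequence $s\in S^n$ for which $T$ accepts $(s,F(s_1,\dots,s_{n-1}))$ with probability at most $1/2+\delta$. Moreover, for every sufficiently large $m$, there is such an $n$ with $m-d+1\le n\le m$, where*
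$$d=\frac{1+2\delta}{\delta}\cdot\frac{\log(\epsilon/2)}{\log(1-\epsilon/2)}.$$

It is easier to prove more.

**Theorem 4.** *For rational $0<\epsilon<1$, there is a polynomial-time test $T$ such that:*

1. *At each duration, $T$ passes the truth with probability greater than $1-\epsilon$.*
2. *For every randomized forecaster $F$, the probabilities*
$$a_n=\Pr\big[T\text{ accepts }(1^{n-1}2,\,F(1^{n-1}))\big]$$
*satisfy $\sum_{n\ge1}a_n\le1/\epsilon$.*

*Proof.* Given forecasts $f_1,\dots,f_n$, put
$$L_n=f_1^{[1]}\cdots f_{n-1}^{[1]}\,f_n^{[2]}.$$
The test rejects exactly when the outcome sequence is $1^{n-1}2$ and $L_n<\epsilon$. This can be checked in polynomial time.

For item 1, let $p$ be the probability that nature produces $1^{n-1}2$, the only sequence of length $n$ that can be rejected. If $p<\epsilon$, rejection has probability less than $\epsilon$. If $p\ge\epsilon$, the correct forecasts along this sequence give $L_n=p$ by the chain rule, so rejection has probability $0$.

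For item 2, run $F$ on the outcomes $1,1,1,\dots$, and let $f_1,f_2,\dots$ be its random forecasts. Since $F$ is not told the duration, the first $n$ of them are distributed as $F(1^{n-1})$ for every $n$. Hence $a_n=\Pr[L_n\ge\epsilon]$. Because $f_n^{[2]}\le1-f_n^{[1]}$, every realization satisfies
$$\sum_{n\ge1}L_n\le\sum_{n\ge1}\left(\prod_{t<n}f_t^{[1]}-\prod_{t\le n}f_t^{[1]}\right)\le1.$$
So the number of $n$ with $L_n\ge\epsilon$ is always at most $1/\epsilon$. The expectation of this number is $\sum_n a_n$. $\square$

*Proof of Theorem 3.* Apply Theorem 4 with any positive rational $\epsilon'\le\epsilon$. Item 1 follows. Since $a_m\to0$, we have $a_m\le1/2+\delta$ for all sufficiently large $m$. Both factors of $d$ exceed $1$, so item 2 holds with $n=m$ and $s=1^{m-1}2$. $\square$

**Remark.** The proof in [1] covers every $m>d$, regardless of $F$. This too follows from Theorem 4, on choosing $\epsilon'\ge\epsilon/2$, so that $\sum_n a_n\le2/\epsilon$. Indeed, $\log_2(\epsilon/2)\le-1$ and, by concavity, $\log_2(1-\epsilon/2)\ge-\epsilon$. Hence $d\ge(1+2\delta)/(\delta\epsilon)$ and
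$$\lfloor d\rfloor\left(\frac12+\delta\right)\ge\frac d2\left(\frac12+\delta\right)\ge\frac{(1+2\delta)^2}{4\delta\epsilon}\ge\frac2\epsilon.$$
Thus $\lfloor d\rfloor$ consecutive durations cannot all have $a_n>1/2+\delta$.

As in [1], the error is controlled for each duration separately, and a rejected record may have an accepted extension. We do not bound the probability that correct forecasts are rejected at *some* duration. This is why Theorem 4 is consistent with the manipulability theorems for unbounded and infinite records [8, 11].

## 5 Conclusion

Each theorem of Chang and Lyuu can be proved with a test that fits in one sentence. A long run of upsets exposes every mixture of deterministic Turing-machine forecasters on one fixed sequence. When the duration is withheld, it is enough to check the probability assigned to the single sequence $1^{n-1}2$. These sequences describe disjoint events, so a forecaster can give probability $\epsilon$ or more to at most $1/\epsilon$ of them. This observation replaces the original case analysis and improves the acceptance bound from $1/2+\delta$ to $o(1)$.
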